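# The Complexity of Modal Definability for Fragments of Hybrid Logic over Total Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid sentence with the operators ↓ and @, and without atomic propositions or nominals, expresses a property of states in frames. We ask whether one can decide if the validity of some modal formula expresses the same property, and how this depends on the Boolean connectives allowed. For local definability over total (serial) frames we obtain a dichotomy covering all of Post's lattice. The problem is LOGSPACE-complete if every connective depends on at most one argument, and undecidable otherwise. For sentences without connectives, with any alternation of ◇ and □, we list the definable ones explicitly. Each corresponds to a Sahlqvist formula or belongs to one further family, which is defined by a three-colouring.

**Key words:** hybrid logic, modal definability, correspondence theory, decidability, Post's lattice

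## 1 Introduction

Hybrid logic adds to modal logic the binder ↓, which names the current state, and the operator @, which returns to a named state. Its satisfiability problem is undecidable [1,7]. Meier, Mundhenk, Schneider, Thomas, Weber and Weiss [17] went through Post's lattice to find out which Boolean connectives are responsible. Over total frames they showed that all monotone fragments are easy, because a single reflexive state is as good a model as any. Without connectives and constants, every formula is satisfiable.

Even this last fragment is expressive. The sentences ${\downarrow}x.\Diamond x$, ${\downarrow}x.\Box\Diamond x$ and ${\downarrow}x.\Box\Box{\downarrow}y.@_x\Diamond y$ express reflexivity, symmetry and transitivity. These three do not really need the binder, since modal axioms define the same properties. On the other hand, no modal axiom defines $\Diamond{\downarrow}x.\Diamond x$, "there is a reflexive successor" [12,6]. This suggests our question: *for which sets of connectives can one decide whether a sentence needs the binder?*

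For arbitrary first-order conditions, modal definability is undecidable by Chagrova's theorem [8], and it remains so over many restricted frame classes [3]. The theorems of Sahlqvist and Kracht [20,16] give sufficient conditions. The closest exact criteria are due to Kikot and Zolin [15] and Kikot [14]. They concern existentially quantified conjunctions of atoms, over all frames and with several relations, and allow no further alternation of quantifiers. Balbiani, Shapirovsky and Shehtman [2] studied conditions of the form "some successor has a Sahlqvist property". In the opposite direction, van Benthem [4] determined which implications between two strings of modal operators have first-order correspondents. We know of no earlier classification for strings of hybrid operators, nor of one that ranges over sets of connectives.

We answer the question for local definability over total frames with one relation, with all of ◇, □, ↓, @ available.

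- For sentences without connectives, we give a syntactic criterion that is necessary and sufficient (Theorem 3.4). It puts no bound on alternation. Two atomic propositions always suffice for the modal definition, and infinite sets of modal formulae define nothing more.
- If all connectives depend on at most one argument, definability is LOGSPACE-complete (Theorem 3.10).
- For every other set of connectives it is undecidable (Theorem 3.14). This is a version of Chagrova's theorem for $\wedge$ alone, for $\vee$ alone and for $\leftrightarrow$ alone. In all three fragments, every sentence is satisfiable.

Our tool for refuting definability is a semantic form of Hodkinson's modal approximants [11]. The three-colouring argument goes back to Katětov [13]. To our recollection, its use for modal definitions appears in [2], and we claim no novelty for it. Open questions are collected in Section 4.

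## 2 Preliminaries

**Boolean Functions and Clones.** For a finite set $B$ of Boolean functions, $[B]$ is the clone generated by $B$. The clone $\mathsf N$ consists of the functions that depend on at most one argument. By Post's classification [19], every clone not contained in $\mathsf N$ contains $x\wedge y$, $x\vee y$, $x\oplus y\oplus z$ or the ternary majority function.

**Hybrid Logic.** Formulae over $B$ are built from state variables using the connectives in $B$ and the operators $\Diamond$, $\Box$, ${\downarrow}x$, $@_x$, with the usual semantics [17]. We use neither atomic propositions nor nominals. A *sentence* has no free variables, so its truth depends only on a frame $F=(W,R)$ and a state $r$.

We write $R^k(x)$ for the set of states reached from $x$ in exactly $k$ steps, and say that $x$ *sees* the members of $R(x)$. We often use first-order notation, with ${\downarrow}r$ understood in front:

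- $\exists y\in R^k(x)\,\psi$ stands for $@_x\Diamond^k{\downarrow}y.\psi$, and dually for $\forall$;
- $x=y$ stands for $@_xy$.

Every sentence can be written in this notation without changing its connectives. A formula is *positive* if it has no connectives other than $\wedge$ and $\vee$.

**Properties of Frames.** A frame is *total* if every state has a successor. All frames below are total. A *sink* is a state whose only successor is itself.

**The Definability Problem.** A sentence $\varphi$ is *definable* if there is a formula $\alpha$ of basic modal logic such that, for all total frames $F$ and states $r$, $\varphi$ holds at $r$ iff $\alpha$ holds at $r$ under every valuation. The connectives of $\alpha$ are not restricted.

> *Problem:* total-DEF($B$)
> *Input:* a sentence $\varphi$ over $B$
> *Output:* is $\varphi$ definable?

**Known results.** We use the following standard facts.

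**Theorem 2.1** (see [6]).
1. *Definable properties are closed under $\wedge$, $\vee$ and $\Box$, and are preserved by bounded morphisms.*
2. *A modal formula that is valid at the principal ultrafilter of $r$ in the ultrafilter extension of $F$ is valid at $r$ in $F$.*
3. *For $v\in\{\Diamond,\Box\}^*$, the Sahlqvist formula $\Diamond^d\Box^bp\to vp$ is valid at $r$ iff, for every $y\in R^d(r)$, $vp$ holds at $r$ when $p$ is true exactly on $R^b(y)$.*
4. *$\Diamond^mp\to\Box^mp$ defines $|R^m(r)|\le1$. For every $K$, the property $|R(r)|<K$ is definable.*

## 3 Results

Section 3.1 provides our criterion for undefinability. The remaining results are ordered by clones: Section 3.2 treats the clones below $\mathsf N$, and Section 3.3 all others.

### 3.1 What finitely many colours cannot tell apart

A *colouring* $c$ is a partition of the states into finitely many classes. Let $\psi^c$ be $\psi$ with $=$ read as "has the same colour". A pair $(F,r)$ is a *counterexample* for $\varphi$ if $\varphi$ fails at $r$, but $\varphi^c$ holds at $r$ for every colouring $c$.

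**Lemma 3.1.** *A positive sentence with a counterexample is not definable, not even by a set of modal formulae.*

*Proof.* For $A\subseteq W$, let $\Diamond A$ be the set of states that see a member of $A$. The ultrafilter extension $\mathrm{ue}\,F$ is total. Its states form a compact space, its successor sets are closed, and $u$ has a successor containing $A$ iff $\Diamond A\in u$. In $\mathrm{ue}\,F$, we read "has the same colour" as "contains the same class of $c$".

First fix $c$. We claim that each $\psi^c(x_0,\dots,x_n)$ defines in $F$ a finite union of boxes $A_0\times\dots\times A_n$, and holds of $(u_0,\dots,u_n)$ in $\mathrm{ue}\,F$ iff $A_0\in u_0,\dots,A_n\in u_n$ for one of these boxes. This is clear for atoms and is preserved by all Boolean operations. The quantifier $\exists y\in R(x_i)$ acts on a box, in both frames, by deleting the factor $A$ of $y$ and replacing $A_i$ with $A_i\cap\Diamond A$. The claim for $\forall$ follows by complementation. Hence every $\varphi^c$ holds at the principal ultrafilter of $r$.

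Next, a tuple of ultrafilters that satisfies $\psi^c$ for all $c$ satisfies $\psi$. This is immediate for atoms, and the induction steps for $\wedge$ and $\forall$ are trivial. For $\vee$, note that refining $c$ strengthens $\psi^c$, and that any two colourings have a common refinement. For $\exists$, the sets of witnesses for the various $c$ are closed and have the finite intersection property.

So $\varphi$ holds at the principal ultrafilter of $r$ but fails at $r$. Theorem 2.1(2) applies. ∎

### 3.2 Almost no connectives – The clones below N

We begin with sentences that have no connectives at all. Negation and the constants are added at the end.

#### A game with two pebbles

A *schedule* is a finite sequence of moves, each belonging to Eve or to Adam. Two pebbles start at $r$. The schedule opens with a *stem*, in whose moves the owner pushes both pebbles together along an edge. Every later move belongs to *leg 1* or *leg 2*, and its owner pushes only that pebble along an edge. Eve wins if the pebbles end on the same state. We identify a schedule with the property that Eve has a winning strategy.

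**Lemma 3.2.** *Over total frames, every sentence without connectives is equivalent to a schedule, which can be computed in logarithmic space.*

*Proof.* The sentence is a string of operators followed by a variable. In first-order notation it is
$$Q_1x_1\in R(x_{\pi(1)})\cdots Q_mx_m\in R(x_{\pi(m)})\;\;x_i=x_j,$$
with $x_0=r$ and $\pi(l)<l$. To find $\pi(l)$, walk left from the $l$-th modal operator, jumping from each $@_x$ to the last preceding ${\downarrow}x$, until a modal operator or the beginning is reached. The indices $i,j$ are found in the same way.

All ranges are nonempty, so we can drop every quantifier that is not on the $\pi$-path to $x_i$ or to $x_j$. The common part of these paths is the stem, and the rest forms the legs. Eve owns $\exists$ and Adam owns $\forall$. ∎

We need some terminology. Let $n_1,n_2$ be the lengths of the legs.

- The *level* of a move on a leg is its position within that leg.
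- A level $j\le\min(n_1,n_2)$ is *splitting* if the later of its two moves is Adam's.
- A *crossing* $(e,a)$ consists of a move $e$ of Eve on one leg and a later move $a$ of Adam on the other.
- A leg or stem is *universal* if all its moves are Adam's.

If exactly one leg is universal, we call it leg 2. We then write $z$ for Eve's last move and $h$ for the number of moves of leg 2 before $z$. If moreover $n_1\ge n_2$, Eve's moves with level in $(h,n_2]$ are called *idle*. A schedule without idle moves is *reduced*.

Let $\mathrm{Fun}_h$ say that $|R^{n_2-h}(u)|=1$ for all $u\in R^h(r)$. It is defined by $\Box^h(\Diamond^{n_2-h}p\to\Box^{n_2-h}p)$.

**Lemma 3.3.** *A schedule with empty stem in which only leg 2 is universal implies $\mathrm{Fun}_h$. Every schedule is equivalent to a reduced one, computable in logarithmic space.*

*Proof.* Before $z$, Adam can lead pebble 2 to any $u\in R^h(r)$. After $z$, he can lead it to any state of $R^{n_2-h}(u)$, independently of pebble 1. This proves the first claim.

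For the second, we may ignore the stem. Hand all idle moves to Adam. The new schedule implies $\mathrm{Fun}_{h'}$ for some $h'\le h$, with $h'=0$ if Eve has no move left. Hence it also implies $\mathrm{Fun}_h$. Under $\mathrm{Fun}_h$, the choices at the levels in $(h,n_2]$ do not affect where pebble 1 is after $n_2$ moves. So the two schedules are equivalent, and we can repeat this step until no move is idle.

The result has a direct description. Let $z^*$ be Eve's last move whose level is outside $(h^*,n_2]$, where $h^*$ counts the moves of leg 2 before that move. She keeps exactly her moves up to $z^*$ with level outside $(h^*,n_2]$, and none if $z^*$ does not exist. ∎

#### The definable schedules

**Theorem 3.4.** *A reduced schedule is definable over total frames iff one of the following holds.*

1. *$n_1=n_2$ and no level is splitting.*
2. *The stem is universal and there is no crossing.*
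3. *The stem and leg 2 are universal, leg 1 is not, and*
   - *(a) no move of leg 2 lies between two moves of Eve, or*
   - *(b) $n_1=n_2$ and no level $\le h$ is splitting, or*
   - *(c) $n_1<n_2$ and all of Eve's moves have level $>h$.*
4. *One leg is empty and the other is universal.*

*In cases 1–3 it is defined by a Sahlqvist formula with one atomic proposition, and in case 4 by a formula with two. Any other reduced schedule is not even definable by a set of modal formulae.*

For example, transitivity falls under case 2, and $\Diamond{\downarrow}x.\Box x$ under case 4. The sentences $\Diamond{\downarrow}x.\Diamond x$ and ${\downarrow}r.\Diamond{\downarrow}y.@_r\Box\Diamond y$ fall under no case. The proof takes up the next five lemmata.

**Lemma 3.5.** *The schedules in cases 1–4 are definable as stated.*

*Proof.* In case 1, Eve always wins by copying the earlier move of each level. In cases 2 and 3, the stem only contributes a prefix of boxes, so we assume it is empty. Let $v\in\{\Diamond,\Box\}^*$ spell out leg 1, with $\Diamond$ for Eve.

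*Case 2.* Name the legs so that Eve's first move, if any, is on leg 1. Then leg 2 consists of $d$ moves of Adam that precede all of Eve's moves, followed by $b$ moves of Eve that follow all of Adam's. Consecutive moves of one player on different legs commute. By Theorem 2.1(3), the schedule is defined by $\Diamond^d\Box^bp\to vp$.

*Case 3.* The schedule implies $\mathrm{Fun}_h$.

In (a), $\mathrm{Fun}_h$ makes the moves of leg 2 after $z$ irrelevant. Shifting them to the front removes all crossings. So the schedule is equivalent to the conjunction of $\mathrm{Fun}_h$ and an instance of case 2.

In (b), Eve can copy up to level $h$, so the schedule is equivalent to $\mathrm{Fun}_h$.

In (c), suppose Eve wins. For $u\in R^h(r)$, let $f(u)$ be the element of $R^{n_2-h}(u)$. Adam controls the first $h$ moves of both pebbles, so $f(u')\in R^{n_1-h}(u)$ for all $u,u'\in R^h(r)$. Therefore $R^{n_2-n_1}(f(u'))=\{f(u)\}$, and $f$ is constant. Thus the schedule implies $\mathrm{Fun}_0$, under which all of leg 2 can be shifted to the front.

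*Case 4.* Let $u\in\{\Diamond,\Box\}^*$ spell out the stem, and let $k$ be the length of the universal leg. The schedule says that Eve can play the stem into $X=\{x: R^k(x)=\{x\}\}$. Put
$$\alpha=\bigwedge_{l\in\{p,\neg p,q,\neg q\}}(l\to\Box^kl).$$
This formula is true on $X$ under every valuation.

For each $x\notin X$, choose $g(x)\in R^k(x)\setminus\{x\}$. Every finite subgraph of the graph with edges $\{x,g(x)\}$ has at most as many edges as vertices, and so is 3-colourable. By compactness, so is the whole graph. If $p,q$ encode such a colouring, $\alpha$ is true exactly on $X$. Hence $u\alpha$ defines the schedule. ∎

#### Counterexamples

We now need frames in which Adam wins, although for every colouring Eve can make the pebbles end on states of equal colour. We then say that she *wins up to colour*. A colour is *recurrent* if infinitely many of the numbers in the frame have it.

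A *tree* has finite sequences of natural numbers as states, the empty sequence as $r$, and edges to one-step extensions. We write $t_j$ and $t'_j$ for the numbers chosen at level $j$ for pebbles 1 and 2. To *replace* a node by a state means to redirect its incoming edge to that state and discard its subtree.

**Lemma 3.6.** *If Eve has a move in the stem and cases 1 and 4 fail, there is a counterexample.*

*Proof.* We construct a family of starting states for the legs. Adam will win from each of them, and for every colouring Eve will win up to colour from one of them. It then suffices to add a path for the stem that branches, at Eve's move, into one path to each starting state.

Suppose some level is splitting. Make the natural numbers sinks. For each pair $m\ne m'$, take a path that branches at this level to $m$ and $m'$. Adam separates the pebbles, and Eve selects a pair of equal colour.

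Otherwise $n_1\ne n_2$. Suppose both legs are nonempty, so that Eve has the later move of level 1. Take $\mathbb N$ with the edges $m\to m+1$. For each nonempty $A\subseteq\mathbb N$ whose members are more than $|n_1-n_2|$ apart, add a starting state that sees $A$. The pebbles can never meet at the end. Given a colouring, Eve selects $A$ such that both $A+n_1-1$ and $A+n_2-1$ show exactly the recurrent colours. She then matches the final colours at level 1.

Finally, suppose one leg is empty, so that Eve has a move on the other, of length $k$. The starting states are the numbers. From $m$, a path branches at Eve's move into paths that reach each $m'>m$ after $k$ steps in total. She cannot return to $m$, but she can select an $m$ of recurrent colour. ∎

In the next three lemmata the stem is empty.

**Lemma 3.7.** *If the last move is Eve's, there is a crossing, and case 1 fails, then there is a counterexample. If $n_1=n_2=n$, it can be chosen so that all states at depth $n$ are sinks.*

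*Proof.* Name the legs so that the last move $z$ is on leg 1. Note that $z$ belongs to no crossing.

*Unequal lengths.* Fix a crossing $(e,a)$. Take the tree of height $\max(n_1,n_2)$ and let its leaves see a sink $\sigma$. A pair of nodes $t,t'$ of depths $n_1-1$ and $n_2$ records the numbers chosen at $e$ and $a$, one in each node. Add an edge from $t$ to $t'$ iff the number for $e$ is at least the number for $a$.

If $n_1<n_2$, pebble 2 can also use the new edges, at level $n_1$, and then it ends in $\sigma$. If that move is Adam's, let all nodes of depth $n_1-1$ see $\sigma$ as well. Whoever owns that move now loses by leaving the tree.

Adam wins by choosing a larger number at $a$ than Eve did at $e$. Given a colouring, Eve chooses a large number $N$ at $e$:

- If $e$ is on leg 1, the nodes $t'$ whose number for $a$ is at most $N$ then show all colours of depth $n_2$.
- If $e$ is on leg 2, the colour of $t'$ then occurs at depth $n_2$ with arbitrarily large numbers for $e$.

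In both cases she can match the colour of $t'$ at $z$.

*Equal lengths.* Let $y$ be the last move of leg 2. Take the tree of height $n-1$, and let each leaf $t$ see a nonempty set $S(t)\subseteq\mathbb N$ of sinks. Eve wins iff the number chosen at $y$ lies in $S(t)$, where $t$ is the leaf of pebble 1.

Suppose $y$ is Eve's and a move of Adam, of level $k$, follows it. Put $S(t)=[t_k,\infty)$. Adam chooses $t_k$ above Eve's number. She wins up to colour by choosing a number of recurrent colour at $y$.

From now on, $y$ is Adam's or is followed only by moves of Eve. Choose a crossing $(e,a)$ within a single level $j$, if there is one. Otherwise choose any crossing and any splitting level $j$; both moves of level $j$ are then Adam's. Let $i$ and $k$ be the levels of $e$ and $a$. Thus either $i=j=k$, or $i\notin\{j,k\}$.

If $y$ is Eve's, it can be postponed to the very end, so the legs are interchangeable. In that case we assume that $e$ is on leg 1. Define $S$ by the table below. All levels that occur in an entry are smaller than $n$.

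| | Case | $S(t)$, $t_j$ odd | $S(t)$, $t_j$ even | Adam chooses |
|---|---|---|---|---|
| 1 | $e$ on leg 1, $i=j$ | the $t_j$-th nonempty finite set | the same | $S(t')$ disjoint from $S(t)$ |
| 2 | $e$ on leg 2 | $[\max(t_i,t_k),\infty)$ | $[t_i,\infty)$ | $t_k>t'_i$, and $t'_i$ at $y$ |
| 3 | $e$ on leg 1, $i\ne j$, $y$ Adam's | $[0,t_i]$ | $\mathbb N$ | a number $>t_i$ at $y$ |
| 4 | $e$ on leg 1, $i\ne j$, $y$ Eve's, level $i$ of leg 2 Eve's | $[0,t_i]$ | $[t_k,\infty)$ | $t'_k>t_i$ |
| 5 | $e$ on leg 1, $i\ne j$, $y$ Eve's, level $i$ of leg 2 Adam's | $[0,t_i]$ | $[0,t_i)\cup\{t_k\}$ | $t'_i=0$ and $t'_k>t_i$ |

If $i\ne j$, Adam also makes $t_j$ odd and $t'_j$ even. In every row, the number chosen at $y$ then lies outside $S(t)$.

Given a colouring, take $N$ such that $[0,N)$ shows all colours of numbers and all numbers $\ge N$ have recurrent colours. At $e$, Eve makes $S(t)=[0,N]$ in row 1, and chooses $N$ in the other rows.

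- In rows 1, 3 and 5, $S(t)$ shows all colours of numbers.
- In row 2, the number chosen at $y$ is at least $N$, and $S(t)$ is cofinite.
- In row 4, she also chooses $t'_i=N$, and a number $\ge N$ at $y$. The set $S(t)$ is $[0,N]$ or cofinite.

So she wins up to colour. ∎

**Lemma 3.8.** *If the last move is Adam's and neither leg is universal, there is a counterexample.*

*Proof.* Let $n_2=n$ and $n_1=n+d$ with $d\ge0$. Fix a nonprincipal ultrafilter $U$ on $\mathbb N$. A *tower* has the states $(j,A)$ with $j\ge1$ and $A\in U$. For $j>1$, the state $(j,A)$ sees all $(j-1,A')$ with $A'\subseteq A$. The state $(1,A)$ sees the members of $A$. We start at $(n,\mathbb N)$.

Every colouring has a monochromatic set $C\in U$. If Eve has a move while a pebble descends the tower, she can make it arrive in $C$. Adam, on the other hand, wins whenever his last move starts from a state with several successors, as all tower states have.

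If $d=0$, make the numbers sinks. If $d>0$ and Eve has a move of level $>n$, give each number the successors of $(d,\mathbb N)$, so that pebble 1 descends a second time. In both cases we are done.

Otherwise, let $i$ be the level of a move of Eve on leg 2. Add a second tower that ends in the same numbers. Let $(n-i+1,A)$ in the first tower also see the states $(n-i+d,A')$ of the second, for $A'\subseteq A$. A pebble can now take a detour at level $i$, which lengthens its descent by $d$. Eve keeps pebble 2 off the detour.

If level $i$ of leg 1 is Eve's, let every number see all numbers. Then every state has several successors, so Adam wins. She wins up to colour by sending pebble 1 on the detour.

If that move is Adam's, make the numbers sinks. He wins by sending pebble 1 on the detour. Whether he does so or not, she can make both pebbles end in $C$. ∎

**Lemma 3.9.** *If the schedule is reduced, only leg 2 is universal, and case 3 fails, then there is a counterexample.*

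*Proof.* Let $e$ and $z$ be Eve's first and last moves, of levels $i$ and $q$. Since (a) fails, $i<q$, and the move of leg 2 at level $h$ lies between $e$ and $z$. So Adam knows $t_i$ when he chooses $t'_h$, and Eve knows $t'_1,\dots,t'_h$ at $z$. In each frame below, these numbers determine where pebble 2 ends. Eve wins up to colour by choosing a large odd $t_i$, which makes all colours of possible end states of pebble 2 available to her at $z$.

*Suppose $n_1<n_2$.* Since (c) fails, $i\le h$. Take the infinite tree, a sink $\sigma$, and the numbers, which see only $\sigma$. Replace each node $t$ of depth $n_2$ with even $t_i$ by the number $t_h$. Replace each node $t$ of depth $n_1$ with odd $t_i$ by $t_q$ if $t_q\le t_i$, and by $\sigma$ otherwise.

Pebble 2 ends in $t'_h$ or $\sigma$, according to the parity of $t'_i$. Adam chooses $t'_i$ and $t'_h$ even, with $t'_h>t_i$. Pebble 1 then ends inside the tree, in $\sigma$, or in a smaller number.

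*Now let $n_1\ge n_2$.* As the schedule is reduced, neither $i$ nor $q$ lies in $(h,n_2]$. Four cases remain.

- *$q>n_2$.* Take the tree of height $q-1$, allowing only the number $0$ at the levels in $(h,n_2]$. From each leaf $t$, add a fresh path of length $n_1-q+1$ to each node $t'$ of depth $n_2$ with $t'_h\le t_i$. Adam chooses $t'_h>t_i$.

- *$q<h$.* Make the numbers sinks. Replace each node $t$ of depth $h$ by $t_h$ if $t_i$ is even, and by $\min(t_i,t_q)$ otherwise. Adam chooses $t'_i=0$ and $t'_h>t_i$. This wins if $t_i$ is odd. If $t_i$ is even, he chooses $t_h\ne t'_h$, which he can because that move comes after $z$.

- *$q=h$ and $n_1>n_2$.* Take $\mathbb Z$ with the edges $m\to m+1$, and the tree of height $h-1$. A leaf $t$ sees $\mathbb N$ if $t_i=0$, and $[-t_i,t_i]$ otherwise. If pebble 2 enters $\mathbb Z$ at $m$, Eve has to enter at $m-(n_1-n_2)$. Adam chooses $t'_i=0$. He then takes $m=0$ if $t_i=0$, and a large $m$ otherwise.

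- *$q=h$ and $n_1=n_2$.* Delete all moves of level $>h$. What remains ends with $z$ and has a crossing. It also has a splitting level, since (b) fails. Lemma 3.7 gives a counterexample with sinks at depth $h$, where the deleted moves change nothing. ∎

*Proof of Theorem 3.4.* By Lemmata 3.1 and 3.5, it remains to find a counterexample when cases 1–4 fail. If Eve has a move in the stem, use Lemma 3.6. Otherwise we may delete the stem, since a path can be put in front of any counterexample. There is a crossing, so at most one leg is universal. If neither is, use Lemma 3.7 or 3.8. If one is, use Lemma 3.9. ∎

#### Adding negation

**Theorem 3.10.** *total-DEF($B$) is LOGSPACE-complete under constant-depth reductions for $[B]\subseteq\mathsf N$.*

*Proof.* In logarithmic space we discard irrelevant arguments and push negations inward. This gives a string of operators followed by $0$, $1$, $x$ or $\neg x$. With a constant at the end, the sentence is equivalent to that constant. With $x$ at the end, we apply Lemmata 3.2 and 3.3 and test the conditions of Theorem 3.4 by counting.

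With $\neg x$ at the end, the sentence is the negation of a schedule. It fails in the one-state frame, which is a bounded morphic image of every total frame. So it is definable iff it is false everywhere, that is, iff Eve always wins. This happens exactly in case 1, because Adam otherwise wins on the infinite tree.

For hardness we adapt a reduction from [17]. Given the edges of a directed path on $v_1,\dots,v_n$ and two vertices $s,t$, it is LOGSPACE-complete to decide whether $s\le t$ on the path [9]. Use the vertices as variables. Let $\beta$ be the concatenation of $@_u{\downarrow}v$ over all edges $(u,v)$ with $v\ne s$, and consider
$$\Diamond{\downarrow}v_1\cdots{\downarrow}v_n.\Diamond{\downarrow}s.\,\beta^n\,@_ts.$$
After $\beta^n$, the variables from $s$ onward name the state chosen by the second diamond, and the others name the state chosen by the first. So the sentence is always true if $s\le t$, and is equivalent to $\Diamond{\downarrow}x.\Diamond x$ otherwise. ∎

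### 3.3 One binary connective is too many

We treat $\wedge$, $\leftrightarrow$ and $\vee$ in turn. Each reduction produces a sentence that either collapses to a simple definable property or has a counterexample.

#### Conjunction only

The sentence below reaches all counter values through a spy state [7]. Its model is built by the pairwise comparison of modal strings familiar from poor man's logic [10].

**Theorem 3.11.** *total-DEF($\{\wedge\}$) is undecidable.*

*Proof.* We use two-counter machines $M$ with control states $1,\dots,\ell$ and instructions $(q,\mathit{op},q')$, where $q\ne\ell$ and $\mathit{op}\in\{\mathrm{inc},\mathrm{dec},\mathrm{zero},\mathrm{skip}\}$. An instruction applies $\mathit{op}$ to the first counter and then swaps the counters. The operation dec blocks at $0$, and zero blocks at every other value. Such machines simulate Minsky machines [18]. So it is undecidable whether $M$ *halts*, that is, reaches state $\ell$ from $(1,0,0)$.

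Let $\langle q\rangle$ be the string $\Diamond\Box\Diamond^{q-1}\Box\Diamond^{\ell-q}$. Let $[q]$ be obtained from it by exchanging $\Diamond$ and $\Box$. If $\langle q\rangle\alpha$ and $[q]\beta$ hold at the same state, then some state satisfies both $\alpha$ and $\beta$. Put
$$\varphi_M={\downarrow}r.\Big(\Diamond{\downarrow}u.\Diamond u\;\wedge\;\Diamond{\downarrow}s.\big(\Diamond{\downarrow}o.\psi_0\wedge\Box{\downarrow}x.(\psi_1\wedge @_s\Diamond{\downarrow}y.\psi_2)\big)\Big),$$
where, with empty conjunctions read as ${\downarrow}u.u$,
$$\begin{aligned}
\psi_0&=\langle1\rangle o\wedge\bigwedge_{(q,\mathrm{zero},q')}[q]\langle q'\rangle o,\\
\psi_1&=\Diamond^{\ell+2}r\wedge[\ell]{\downarrow}u.\Box u\wedge\bigwedge_{(q,\mathrm{skip},q')}[q]\langle q'\rangle x,\\
\psi_2&=\bigwedge_{(q,\mathrm{inc},q')}@_x[q]\langle q'\rangle y\;\wedge\bigwedge_{(q,\mathrm{dec},q')}[q]\langle q'\rangle x.
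\end{aligned}$$

*Suppose $M$ halts.* In a model of $\varphi_M$, let $x_0$ be the witness for $o$, and let $x_{m+1}$ be the witness for $y$ when $x=x_m$. By induction on computations, $\langle q\rangle x_n$ holds at $x_m$ for every reachable configuration $(q,m,n)$. For instance, $\langle q\rangle x_n$ and $[q]\langle q'\rangle x_{m+1}$ at $x_m$ give $\langle q'\rangle x_{m+1}$ at $x_n$.

For a halting configuration, $\psi_1$ makes $x_n$ a sink from which $r$ is reachable. Hence $r$ is a sink. Conversely, every positive sentence holds at a sink. So $\varphi_M$ says that $r$ is a sink, which is defined by $p\to\Box p$.

*Suppose $M$ does not halt.* Let $r$ see a state $s$ and all states of a copy of $(\mathbb N,<)$. Let $s$ see states $x_0,x_1,\dots$. Add a sink $\sigma$ and a state $\tau$. A *requirement* $(w,Y)$ at a state asks that $wp$ hold there when $p$ is true exactly on $Y$. At $x_m$ we impose:

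- $(\langle q\rangle,\{x_n\})$ for every reachable $(q,m,n)$;
- $([q],\{\tau\}\cup\{x_n:(q,m,n)\text{ reachable}\})$ for every $q<\ell$;
- $([\ell],\{\sigma\})$ and $(\Diamond^{\ell+2},\{r\})$.

At $\tau$ we impose $(\langle q\rangle,\{x_n\})$ for all $q$ and $n$.

Two requirements at the same state have $\Diamond$ in a common position, unless their strings are $\langle q\rangle$ and $[q]$ for the same $q$. In that case $q<\ell$, and their sets intersect.

Below each of these states we attach fresh states $(j,S)$, where $S$ is a set of its requirements. The state itself serves as $(0,S)$ for the full set. The successors of $(j-1,S)$ are all $(j,S')$ such that $S'$ consists of the members of $S$ with $\Box$ in position $j$ and at most one member with $\Diamond$ there. In a final pair $(\ell+2,S)$, no two members share a $\Diamond$-position. We can therefore replace it by a state that lies in all their sets, or by $\sigma$ if $S$ is empty.

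The frame is total, and downward induction on $j$ shows that all requirements are met. Reachable configurations are closed under the instructions, so the second conjunct of $\varphi_M$ holds. The first conjunct fails, since $r$ has no reflexive successor. It holds up to colour, because every colouring has numbers $m<m'$ of equal colour. So we have a counterexample. ∎

#### Equivalence only

**Theorem 3.12.** *total-DEF($\{\leftrightarrow\}$) is undecidable.*

*Proof.* With fresh variables ranging over $R(r)$, define
$$\begin{aligned}
A(x,y,\alpha)&=\forall z\,\big((z=x\leftrightarrow z=y)\leftrightarrow\alpha\big),\\
\alpha\sqcap\beta&=\exists x\forall y\,\big((A(x,y,\alpha)\leftrightarrow x=y)\leftrightarrow\beta\big).
\end{aligned}$$
Write $\varphi_M$ in first-order notation, and let $\theta$ arise from it by replacing $\wedge$ with $\sqcap$. Put $\chi=\exists x\exists y\,A(x,y,\theta\sqcap\theta)$.

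- If $|R(r)|\ge3$, then $A(x,y,\alpha)$ means $x=y\wedge\alpha$. Hence $\sqcap$ means $\wedge$, and $\chi$ means $\varphi_M$.
- If $|R(r)|=2$, then $A(x,y,\alpha)$ means $\alpha$ for $x=y$ and $\neg\alpha$ otherwise. So $\chi$ is true.
- If $|R(r)|=1$, then $\chi$ means $\theta\leftrightarrow\theta$ and is true.

Thus $\chi$ is equivalent to the positive sentence "$|R(r)|\le2$ or $\varphi_M$". If $M$ halts, this just says $|R(r)|\le2$. Otherwise the counterexample above applies, because $R(r)$ is infinite there. ∎

#### Disjunction only

Here we can simulate conjunction only between comparisons with finitely many named states. A single further equation will have to build a grid.

**Theorem 3.13.** *total-DEF($\{\vee\}$) is undecidable.*

*Proof.* We reduce from the problem whether a finite set $T$ of tiles can tile $\mathbb N^2$ [5]. A *label* is a pair of a tile and a *position* in $\mathbb Z_3^2$. A label $\mu$ is a *right neighbour* of $\lambda$ if their tiles match horizontally and the position of $\mu$ is that of $\lambda$ plus $(1,0)$. *Upper neighbours* are defined in the same way with $(0,1)$.

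*Step 1: a positive formula.* We use variables $c_*$ and $c_\lambda$, one for each label. We call them *constants* and assume for now that they name distinct successors of $r$. Let $P(u)$ say that $u$ equals one of them. Say that $u$ *has label* $\lambda$ if $u$ sees $c_\lambda$, and every successor of $u$ equals $c_\lambda$ or sees some $c_\mu$. Let $\Gamma$ state the following.

- (i) The only successor of each constant is $c_*$.
- (ii) Some state in $R^3(r)$ has a label.
- (iii) Each $u\in R^3(r)\cup R^4(r)$ satisfies $P$ or has a label $\lambda$ with this property: every successor of $u$ satisfies $P$ or has a right or upper neighbour of $\lambda$ as its label, and both kinds of neighbours occur.

Under (i), a state has at most one label, and none if it satisfies $P$. Let $\delta$ be
$$P(f)\vee\Big(e',f\text{ have the same label}\wedge\big(P(x)\vee P(y)\vee x,y\text{ have labels with different positions}\big)\Big).$$
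The formula $\Gamma\wedge\delta$ is positive, and all its atoms have the form $u=c$ with $c$ a constant. Put
$$\rho=\exists s\in R^2(r)\,\forall e\in R^3(r)\,\forall f\in R(e)\,\exists e'\in R(s)\,\forall x\in R^2(e)\,\forall y\in R(e')\,\big(x=y\vee(\Gamma\wedge\delta)\big).$$
Let $\Phi$ be the definable sentence $\forall e\in R^3(r)\,\forall x,x'\in R^2(e)\;x=x'$. If $\rho$ holds and $\Gamma$ fails, then $\Phi$ holds.

*Claim.* Suppose $\Gamma$ holds, and $\rho$ holds with witness $s$. Call $f$ *good* if it is a labelled successor of a labelled state in $R^3(r)$. Then for each good $f$, some $e'\in R(s)$ has the same label and the same labelled successors as $f$. Moreover, $T$ tiles $\mathbb N^2$.

To see this, take the witness $e'$ for $f$ and its predecessor $e$. By (iii), $f$ has two distinct labelled successors. So $x=y$ fails for some choice of $x,y$, and $e'$ has the label of $f$. Since $e'\in R^3(r)$, condition (iii) applies to it too.

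Labelled states $x\in R^2(e)$ and $y\in R(e')$ with equal positions must coincide. Hence $f$ has exactly two labelled successors, a right one $H(f)$ and an upper one $V(f)$, and these are the labelled successors of $e'$. In particular, both are good.

Now apply $\rho$ with $e'$ and $H(f)$ in the roles of $e$ and $f$. The states $V(H(f))$ and $H(V(f))$ lie in $R^2(e')$ and have the same position. So both equal the upper successor of the new witness, and $H$ and $V$ commute on good states. A good state $f$ exists by (ii) and (iii), and the tiles of the states $H^mV^n(f)$ form a tiling. This proves the Claim.

*Step 2: removing conjunction.* Ranges are nonempty, so $\Gamma\wedge\delta$ has a prenex form. Write its matrix as a disjunction of terms $u_1=c_1\wedge\dots\wedge u_t=c_t$, all of the same length $t$. Add further constants $b_1,\dots,b_t$, which do not count for $P$ or $\Gamma$, and let $K$ be the total number of constants.

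For a set $X$ of constants, let $g\notin X$ abbreviate the disjunction of $g=c$ over all other constants $c$. Replace each term by
$$\forall g_0,\dots,g_t\in R(r)\,\Big(g_0\notin\{b_1,\dots,b_t\}\vee\bigvee_{i=1}^t\big(g_i\notin\{c_i,b_i\}\vee g_i=u_i\vee g_i=g_0\big)\Big).$$
Assume that all $K$ constants are distinct. If the term fails at index $j$, we can falsify this formula: take $g_0=b_j$, take $g_i=b_i$ where $u_i=c_i$, and take $g_i=c_i$ elsewhere. If the term holds and the constants exhaust $R(r)$, the formula is true. Indeed, a falsifying choice would need $g_i=b_i$ for all $i\geq1$, leaving no value for $g_0$.

So the resulting formula $\hat\rho$, whose only connective is $\vee$, implies $\rho$. The two are equivalent if the constants exhaust $R(r)$. With $\pi$ ranging over all bijections from the constants to $d_1,\dots,d_K$, put
$$\chi_T=\Phi\vee\forall d_1,\dots,d_K\in R(r)\,\Big(\bigvee_{i<j}d_i=d_j\vee\bigvee_\pi\hat\rho^{\,\pi}\Big),$$
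where $\hat\rho^{\,\pi}$ is $\hat\rho$ with the constants renamed by $\pi$.

*Step 3: correctness.* If $T$ does not tile $\mathbb N^2$, then for distinct constants $\rho$ implies $\Phi$. Hence $\chi_T$ is equivalent to "$\Phi$ or $|R(r)|<K$", which is definable.

Now fix a tiling and build the following frame.

- The state $r$ sees exactly $K$ states, one for each constant.
- The states $c_*$ and $c_\lambda$ see only $c_*$, and each $b_i$ sees states $s_0,s_1,\dots$.
- The state $s_N$ sees the *cells* $(m,n)$ with $m,n\le N$.
- The cell $(m,n)$ sees $(m+1,n)$, $(m,n+1)$ and $c_\lambda$, where $\lambda$ consists of its tile and its coordinates modulo 3.

Here $\Phi$ fails. Suppose $\rho$ held for some assignment of distinct successors of $r$ to the constants. Then $\Gamma$ would hold. By (i), this assignment gives $c_*$ its intended value and merely permutes the $c_\lambda$. By (iii), all cells are labelled. A cell is determined by its labelled successors, so the Claim would put every cell except $(0,0)$ into $R(s)$. But $R(s)$ is finite for all $s\in R^2(r)$. Thus $\chi_T$ fails at $r$.

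Given a colouring, let the *type* of a cell consist of its label and the colours of the two cells it sees. Choose $N$ such that $R(s_N)$ contains cells of all types that occur. Use the intended assignment, which satisfies $\Gamma$ and is provided by some $\pi$ whenever the $d_i$ are distinct. Take $s=s_N$, and answer each cell $f$ with a cell $e'$ of the same type. If $f$ is not a cell, $P(f)$ holds.

Distinct cells in $R^2(e)$ have distinct positions. So whenever $\delta$ fails, $x$ and $y$ are corresponding successors of $f$ and $e'$, and they have the same colour. Hence $\rho$, and with it $\hat\rho$, holds when the one atom $x=y$ is read up to colour. By positivity, $\chi_T^c$ holds. So we have a counterexample. ∎

#### All clones

**Theorem 3.14.** *For every finite set $B$ of Boolean functions, total-DEF($B$) is LOGSPACE-complete if $[B]\subseteq\mathsf N$, and undecidable otherwise.*

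*Proof.* The first part is Theorem 3.10. For the second, the constant $1$ is available as ${\downarrow}x.x$, as observed in [17]. Substituting it into the majority function gives $\vee$, and substituting it into $x\oplus y\oplus z$ gives $\leftrightarrow$. So if $[B]\not\subseteq\mathsf N$, one of $\wedge$, $\vee$, $\leftrightarrow$ can be effectively expressed over $B$. Theorems 3.11–3.13 apply. ∎

## 4 Conclusions

We have classified local modal definability over total frames for all sets of Boolean connectives. The border of decidability lies much lower than for satisfiability: every connective that depends on two arguments crosses it. Below the border there is an exact criterion, and every definable sentence without connectives is accounted for by a Sahlqvist formula or a three-colouring.

Some of this carries over to the class of all frames. Sentences with a counterexample remain undefinable there. Theorem 3.11 remains true as well, since its halting case does not use totality and $\Diamond1\wedge(p\to\Box p)$ defines sinks over all frames.

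The main open question is whether definability over all frames is decidable for sentences without connectives. Lemma 3.2 fails there, because a move away from both legs can end the game at a state without successors. We also leave open global definability, where a sentence is required to hold at every state, and the case of transitive frames.

## References

1. C. Areces, P. Blackburn, M. Marx. Hybrid logics: characterization, interpolation and complexity. *J. Symb. Log.* 66, 2001.
2. P. Balbiani, I. Shapirovsky, V. Shehtman. Every world can see a Sahlqvist world. *Advances in Modal Logic* 6, 2006.
3. P. Balbiani, T. Tinchev. Undecidable problems for modal definability. *J. Log. Comput.* 27, 2017.
4. J. van Benthem. Modal reduction principles. *J. Symb. Log.* 41, 1976.
5. R. Berger. The undecidability of the domino problem. *Mem. Amer. Math. Soc.* 66, 1966.
6. P. Blackburn, M. de Rijke, Y. Venema. *Modal Logic.* Cambridge University Press, 2001.
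7. P. Blackburn, J. Seligman. Hybrid languages. *J. Log. Lang. Inf.* 4, 1995.
8. A. Chagrov, L. Chagrova. The truth about algorithmic problems in correspondence theory. *Advances in Modal Logic* 6, 2006.
9. K. Etessami. Counting quantifiers, successor relations, and logarithmic space. *J. Comput. Syst. Sci.* 54, 1997.
10. E. Hemaspaandra. The complexity of poor man's logic. *J. Log. Comput.* 11, 2001.
11. I. Hodkinson. Hybrid formulas and elementarily generated modal logics. *Notre Dame J. Formal Log.* 47, 2006.
12. G. E. Hughes. Every world can see a reflexive world. *Studia Logica* 49, 1990.
13. M. Katětov. A theorem on mappings. *Comment. Math. Univ. Carolinae* 8, 1967.
14. S. Kikot. A dichotomy for some elementarily generated modal logics. *Studia Logica* 103, 2015. arXiv:1406.5700.
15. S. Kikot, E. Zolin. Modal definability of first-order formulas with free variables and query answering. *J. Appl. Log.* 11, 2013.
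16. M. Kracht. How completeness and correspondence theory got married. In *Diamonds and Defaults*, Kluwer, 1993.
17. A. Meier, M. Mundhenk, T. Schneider, M. Thomas, V. Weber, F. Weiss. The complexity of satisfiability for fragments of hybrid logic – Part I. arXiv:0906.1489, 2009.
18. M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.
19. E. Post. *The Two-Valued Iterative Systems of Mathematical Logic.* Princeton University Press, 1941.
20. H. Sahlqvist. Completeness and correspondence in the first and second order semantics for modal logic. *Proc. Third Scandinavian Logic Symposium*, North-Holland, 1975.
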